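# Short Proofs of Lower Bounds for Greedy Teaching Set Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy method for building a teaching set repeatedly fixes at most $k$ labels, chosen so that as few concepts as possible survive. Compton, Pabbaraju and Zhivotovskiy (COLT 2025) proved that for every $k\ge2$ it can use $\Omega(\log\log|\mathcal C|)$ points on a class $\mathcal C$ of VC dimension at most $4k+1$. We give a short proof of their theorem, with all of its quantitative bounds. Our concepts are sets of at most $2k+1$ integers, so the VC bound is immediate, and one counting argument determines the whole run of the algorithm. With other parameters, the same argument gives the $\log\log|\mathcal C|$ lower bound in VC dimension at most $d$ whenever $2\le k\le d-2$. We also obtain their $\Omega(\log|\mathcal C|)$ bound for $k=1$ using intervals instead of rectangles.

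## 1 Introduction

How many labeled examples are needed to identify the easiest concept in a finite class $\mathcal C$ of VC dimension $d$? A *teaching set* for $c\in\mathcal C$ is a subset of the domain $\mathcal X$ on which no other concept agrees with $c$. The least size of a teaching set, over all $c\in\mathcal C$, is the *best-case teaching dimension* $\operatorname{TS}_{\min}$. The question of Simon and Zilles (2015) on recursive teaching amounts to asking whether $\operatorname{TS}_{\min}=O(d)$.

Repeated halving gives $\operatorname{TS}_{\min}\le\log|\mathcal C|$, and Kuhlmann (1999) showed that one example suffices when $d=1$. Moran, Shpilka, Wigderson and Yehudayoff (2015) obtained the bound $O(d2^d\log\log|\mathcal C|)$. Chen, Cheng and Tang (2016) removed the dependence on $|\mathcal C|$, and Hu, Wu, Li and Wang (2017) reached $O(d^2)$. Recent preprints of Chen, Liang and Wang (2026) and Hanneke and Shaeiri (2026), and an announcement of Benevides, da Cunha, Ibiapina and Moura (2026), give classes with $\operatorname{TS}_{\min}=\Omega(d^2)$, answering the question negatively.

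Compton, Pabbaraju and Zhivotovskiy (2025) observed that these upper bounds all come from versions of one greedy procedure, Algorithm 1 below, which fixes up to $k$ labels per round. Their main theorem says that when $k\ge 2$ is small relative to $d$, the procedure can really need on the order of $\log\log|\mathcal C|$ points. The quadratic lower bounds do not imply this: for fixed $d$ the quantity $\operatorname{TS}_{\min}$ stays bounded, while the greedy output does not.

Their proof is the only one we know of. Each level of their class is a product of a "head" class and a "tail" class. The head class consists of sequences of one-hot or zero vectors that change at most $k$ times. The tail class consists of $2k$ rows of prefixes, transferred between levels by copying and by taking conjunctions. Each factor needs its own extension claim and its own VC dimension argument.

Our purpose is to prove the theorem without this machinery. We keep the strategy of Compton et al.: the class is a union of rapidly growing levels, and the algorithm is forced to discard one level per round by labeling $k$ head points with $0$. The fourth-power growth of the levels is theirs too, as is the idea of defeating every competing restriction by leaving $k$ free choices. What is new is the class. **A level consists of all small sets that meet its head.** The product structure disappears, the VC dimension is bounded by the size of the sets, and a partial labeling is extended just by adding points. The parameters also improve:

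| | Compton et al. (2025) | This paper |
|---|---|---|
| $k=1$: concepts | rectangles, VC dimension $\le4$ | intervals, VC dimension $\le2$ |
| $k\ge2$: VC dimension | $\le 4k+1$ | $\le 2k+1$ |
| $k\ge2$: number of concepts | $\le(8k)^{4k\cdot4^N}$ | $\le(2k)^{(2k+1)4^N}$ |
| $k\ge2$: size of domain | $\le6k\,(8k)^{4^N}$ | $(2k)^{4^N}$ |
| $k\ge2$: size of greedy output | $\ge kN$ | exactly $kN$ |

Section 2 treats $k=1$. Section 3 proves the main theorem, for $k\ge2$, and uses nothing from Section 2 except the description of the algorithm. Appendix A checks that our classes, like the original ones, have small $\operatorname{TS}_{\min}$. No cited result is used in the proofs. Logarithms are in base $2$, and a concept is identified with the set of points it labels $1$.

## 2 Lower bound for $k=1$

We start with the algorithm. For $T\subseteq\mathcal X$ and $b\in\{0,1\}^T$, let $\mathcal C|_{T,b}$ be the set of concepts in $\mathcal C$ that label $T$ as $b$. Call $(T,b)$ a *candidate* if $1\le|T|\le k$ and $\mathcal C|_{T,b}\neq\emptyset$.

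> **Algorithm 1: $\mathrm{Greedy}(\mathcal C,k)$.**
>
> 1. Set $S\gets\emptyset$.
> 2. While $|\mathcal C|>1$: choose a candidate $(T,b)$ minimizing the size of $\mathcal C|_{T,b}$, and set $S\gets S\cup T$ and $\mathcal C\gets\mathcal C|_{T,b}$.
> 3. Return $S$, a teaching set for the one remaining concept.

On all our classes the minimizer is unique in every round, so tie-breaking plays no role. The following statement implies the rectangles lower bound of Compton et al.

**Theorem 1 (Intervals Lower Bound for $k=1$).** *For each $N\ge1$ there is a class $\mathcal F_N$ with these properties.*

1. *Its concepts are intervals on a line. In particular, they are realized by axis-aligned rectangles in $\mathbb R^2$, and the VC dimension is at most $2$.*
2. *Both $\mathcal F_N$ and its domain have $\Theta(5^N)$ elements.*
3. *The output of $\mathrm{Greedy}(\mathcal F_N,1)$ has exactly $N=\Omega(\log|\mathcal F_N|)$ points.*

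**Construction of the class.**

*Domain.* In this section $[u,v]$ denotes an interval of integers. For $i\ge0$ let $z_i=5^i$ and $X_i=[1,2z_i-1]$, so that $z_i$ is the midpoint of $X_i$. The domain is $\mathcal X=X_N$.

*Concept class.* Level $i$ consists of the $z_i$ prefixes and the $z_i$ suffixes of $X_i$ that contain the midpoint:
$$
\mathcal C_i=\{[1,v]: z_i\le v\le 2z_i-1\}\ \cup\ \{[u,2z_i-1]:1\le u\le z_i\}.
$$
Put $\mathcal F_i=\mathcal C_0\cup\dots\cup\mathcal C_i$. Then $\mathcal F_0=\{\{1\}\}$, and for $i\ge1$,
$$
|\mathcal F_{i-1}|\le 2(1+5+\dots+5^{i-1})<z_i/2. \tag{1}
$$
Together with $|\mathcal F_N|\ge z_N$, this gives Part 2. For Part 1, place the domain on the horizontal axis of $\mathbb R^2$.

**Lemma 2.** *Let $k=1$ and $1\le i\le N$. On the class $\mathcal F_i$, the unique greedy choice is to label $z_i$ with $0$, and this leaves $\mathcal F_{i-1}$.*

*Proof.* Every concept of $\mathcal C_i$ contains $z_i$. Every concept of $\mathcal F_{i-1}$ lies in $X_{i-1}$, whose points are all below $z_i/2$. So labeling $z_i$ with $0$ leaves exactly $\mathcal F_{i-1}$. We show that any other candidate $(\{x\},b)$ leaves more concepts.

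**Case 1:** $b=1$. Then $x\in X_i$, so $x$ lies in all $z_i$ prefixes or in all $z_i$ suffixes of $\mathcal C_i$. By (1), $z_i>|\mathcal F_{i-1}|$.

**Case 2:** $b=0$ and $x\le z_i/2$. The suffixes starting at $x+1,\dots,z_i$ survive. By (1), their number is $z_i-x\ge z_i/2>|\mathcal F_{i-1}|$.

**Case 3:** $b=0$, $x>z_i/2$ and $x\ne z_i$. All of $\mathcal F_{i-1}$ survives. So does at least one of $[1,z_i]$ and $[z_i,2z_i-1]$, since these share only the point $z_i$. ∎

The algorithm therefore passes through $\mathcal F_N,\dots,\mathcal F_0$ and returns $\{z_1,\dots,z_N\}$. This proves Theorem 1.

The prefixes and suffixes are the "up" and "down" concepts of Compton et al. They place the levels side by side and use a second dimension to balance the points of lower levels. When the levels are nested, the suffixes already do this job (Case 2).

## 3 Lower bound for $k\ge2$

We turn to the main theorem. In Parts 1 and 2, the last quantity in each chain is the bound stated by Compton et al.

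**Theorem 3 (Lower Bound for $k\ge2$).** *For all integers $k\ge2$ and $N\ge1$ there is a class $\mathcal F_N$ on a domain $\mathcal X$ with these properties.*

1. *Its VC dimension is at most $2k+1\le4k+1$.*
2. *The sizes of the class and the domain satisfy*
$$
|\mathcal F_N|\le(2k)^{(2k+1)4^N}\le2^{4k\log(8k)\cdot2^{2N}},\qquad
|\mathcal X|=(2k)^{4^N}\le6k\cdot2^{\log(8k)\cdot2^{2N}}.
$$
3. *The output of $\mathrm{Greedy}(\mathcal F_N,k)$ has exactly $kN$ points, and $kN\ge\frac14\log\log|\mathcal F_N|$.*

**Construction of the class.**

*Domain.* For $i\ge0$ let $n_i=(2k)^{4^i}$ and $X_i=\{1,\dots,n_i\}$. The domain is $\mathcal X=X_N$. For each $i\ge1$ fix a *head* $H_i$, which may be any set of $k$ points in $X_i\setminus X_{i-1}$.

*Concept class.* Let $\mathcal C_0=\{\{1\}\}$, and for $i\ge1$ let
$$
\mathcal C_i=\{\,c\subseteq X_i:\ |c|\le2k+1,\ \ c\cap H_i\ne\emptyset\,\}.
$$
Put $\mathcal F_i=\mathcal C_0\cup\dots\cup\mathcal C_i$. Each concept of $\mathcal F_i$ is nonempty and has at most $2k+1$ points, so it is the set of entries of some tuple in $X_i^{2k+1}$. Hence
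$$
|\mathcal F_i|\le n_i^{2k+1}. \tag{2}
$$

**Size of teaching set.**

*Intuition.* A concept has room for $2k+1$ points. Obeying $k$ labels takes at most $k$ of them, and meeting the head takes one more. The other $k$ points are free, and the ways to choose them outnumber all the lower levels together. The algorithm can avoid this only by spending all its labels on excluding the head.

**Lemma 4.** *Let $1\le i\le N$. On the class $\mathcal F_i$, the unique greedy choice is $(H_i,0^k)$, and this leaves $\mathcal F_{i-1}$.*

*Proof.* Every concept of $\mathcal C_i$ meets $H_i$. Every concept of $\mathcal F_{i-1}$ lies in $X_{i-1}$, and so misses $H_i$. Thus $(H_i,0^k)$ is a candidate, and it leaves exactly $\mathcal F_{i-1}$.

Let $(T,b)$ be any other candidate, and let $P\subseteq T$ be the set of points it labels $1$. Some concept of $\mathcal F_i$ contains $P$, so $P\subseteq X_i$. Since $|T|\le k=|H_i|$ and $(T,b)\ne(H_i,0^k)$, there is a point $h\in H_i$ outside $T\setminus P$.

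Let $U=X_i\setminus(T\cup\{h\})$. For every $k$-element set $R\subseteq U$, the set
$$
P\cup\{h\}\cup R
$$
belongs to $\mathcal C_i$ and meets $T$ exactly in $P$, so it survives. Different sets $R$ give different concepts.

Write $m=n_{i-1}\ge2k$. Then $|U|\ge m^4-k-1\ge 2km^3-k-1>km^3$. The number of survivors is therefore at least
$$
\binom{|U|}{k}\ \ge\ \Big(\frac{|U|}{k}\Big)^{k}\ >\ m^{3k}\ \ge\ m^{2k+1}\ \ge\ |\mathcal F_{i-1}|,
$$
where the last step is (2). ∎

We have $|\mathcal F_i|>1$ for $i\ge1$, and $|\mathcal F_0|=1$. By Lemma 4, the algorithm passes through $\mathcal F_N,\dots,\mathcal F_0$ and returns $H_1\cup\dots\cup H_N$. The heads are disjoint, so this set has exactly $kN$ points.

**VC dimension of the concept class.** A shattered set is contained in some concept, so it has at most $2k+1$ points. This is Part 1.

**Size of the concept class and domain.** Part 2 follows from (2) and $|\mathcal X|=n_N$.

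**Concluding $kN=\Omega(\log\log|\mathcal F_N|)$.** Since $(2k+1)\log(2k)\le3k^2\le4^k$, Part 2 gives $\log|\mathcal F_N|\le4^{k+N}$. Hence $\log\log|\mathcal F_N|\le2k+2N\le4kN$, and Theorem 3 is proved. ∎

If the levels grow faster, one free point is enough. At the price of larger classes, this extends the lower bound from $k\le(d-1)/4$, the range of Compton et al., to all $2\le k\le d-2$.

**Corollary 5.** *For all $k\ge2$ and $N\ge1$ there is a class $\mathcal F_N$ of VC dimension at most $k+2$ on which $\mathrm{Greedy}(\mathcal F_N,k)$ outputs exactly $kN\ge\frac16\log\log|\mathcal F_N|$ points.*

*Proof.* Repeat the construction with $n_i=(2k)^{(k+3)^i}$ and the size limit $|c|\le k+2$. The VC dimension is at most $k+2$, and (2) becomes $|\mathcal F_i|\le n_i^{k+2}$. In the proof of Lemma 4, let $R$ range over the one-point subsets of $U$. The number of survivors is then at least
$$
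|U|\ge m^{k+3}-k-1>m^{k+2}\ge|\mathcal F_{i-1}|,
$$
so the output is again $H_1\cup\dots\cup H_N$. Finally, $\log|\mathcal F_N|\le(k+3)^{N+2}$, which gives $\log\log|\mathcal F_N|\le(N+2)\log(k+3)\le6kN$. ∎

## References

- F. Benevides, A. da Cunha, A. Ibiapina and R. F. Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.
- X. Chen, Y. Cheng and B. Tang. On the recursive teaching dimension of VC classes. *NeurIPS*, 2016.
- Z. Chen, Y. Liang and X. Wang. Quadratic lower bound for recursive teaching dimension of finite VC classes. arXiv:2612.20212, 2026.
- S. Compton, C. Pabbaraju and N. Zhivotovskiy. Lower bounds for greedy teaching set constructions. *COLT*, PMLR 291:1314–1329, 2025. arXiv:2505.03223.
- S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.
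- L. Hu, R. Wu, T. Li and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. *COLT*, PMLR 65:1147–1156, 2017.
- C. Kuhlmann. On teaching and learning intersection-closed concept classes. *EuroCOLT*, 1999.
- S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Compressing and teaching for low VC-dimension. *FOCS*, 2015. arXiv:1502.06187.
- H. U. Simon and S. Zilles. Open problem: Recursive teaching dimension versus VC dimension. *COLT*, PMLR 40:1770–1772, 2015.

## Appendix A: Small teaching sets in our classes

The long outputs are caused by the greedy rule, since in each class $\operatorname{TS}_{\min}$ is bounded independently of $N$.

*The class of Theorem 1.* The suffix $[z_N,2z_N-1]$ is the only concept that contains $z_N$ but not $z_N-1$. Hence $\operatorname{TS}_{\min}\le2$.

*The classes of Theorem 3 and Corollary 5.* A concept of maximum cardinality is contained in no other concept, so its own points form a teaching set for it. Hence $\operatorname{TS}_{\min}\le2k+1$ and $\operatorname{TS}_{\min}\le k+2$, respectively.
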